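\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ufin}{U_{\mathrm{fin}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{The Reach of the Overlap Criterion in Categorical Response Models
with Nonlinear Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Overlap characterizes existence of the maximum likelihood estimate (MLE) in
categorical response models whose latent thresholds are linear in the
parameter. We extend this criterion to nonlinear thresholds and locate the
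point at which it breaks down. The setting is random-utility choice with any
positive error density and monotonically transformed predictors with regular
tails. It contains the reference-ratio and adjacent-ratio models. One
inequality, the deletion condition, divides the family. The overlap criterion
is valid for all data exactly when this condition holds strictly. When the
condition fails, no criterion based on the design and the pattern of observed
categories is valid, and deciding existence is both NP-hard and coNP-hard. For
a reference-ratio model with $m$ categories, the condition says that the odds
function lies below an exponential by at most $1/(m-2)$. Thus one linear
program decides existence for the log-log link with three or four categories,
while the problem is NP-hard with five. For the probit, complementary log-log,
and Student links it is NP-hard with three. We also find the weakest
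distributional assumption for linear thresholds, and the reference-ratio links
for which overlap guarantees a unique MLE.
\end{abstract}

\section{Introduction}

An analyst who fits a multinomial logit model can learn from a linear program
whether the maximum likelihood estimate (MLE) is finite. Current software
makes it easy to replace the logit by a probit, log-log, or Student link
\citep{peyhardi,leon}. With two categories the same linear program remains
valid. With three or more it may not. This paper identifies the links for
which it does, and shows that the others generally admit no efficient
substitute unless $\mathrm{P}=\mathrm{NP}$.

The equivalence between existence and overlap goes back to \citet{silvapulle}
and \citet{albert}. \citet[Theorem~1]{shr-a} prove it for all latent
polyhedral models with linear thresholds and continuous, strictly
threshold-increasing probabilities, and they pose nonlinear thresholds as an
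open problem. \citet{kosmidis} refines the linear theory by describing
maximizing sequences. The closest work on the nonlinear problem is
\citet{shr-b}, which treats reference-ratio models. For rapidly varying odds,
they show that overlap gives existence and complete separation excludes it.
They give separated data with a finite MLE for the probit and complementary
log-log links. For regularly varying odds they exhibit a plateau regime in
which overlap decides nothing, and they leave its algorithmic treatment open.
These results do not determine which links obey the criterion, or whether a
different criterion could serve the rest.

Both questions are answered by one comparison. Send the utility of a reference
category to $-\infty$. The category disappears, and the predictors that compare
other categories with it move into the tail of the link. With linear
thresholds only the first effect matters, and every remaining category gains
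probability. With nonlinear thresholds the second effect redistributes
probability. The \emph{deletion condition} requires that no remaining category
loses.

Our first result extends the existence criterion. Theorem~\ref{thm:general}
reduces it to two properties of the individual likelihood factors. This
contains the theorem of \citet{shr-a}, removes its continuity assumption, and
replaces strict monotonicity by a necessary and sufficient condition.
Theorems~\ref{thm:positive} and~\ref{thm:tables} then treat choice models with
transformed predictors and any positive error density. Under a tail regularity
assumption met by the standard links, the criterion is valid for all data if
and only if the deletion condition holds strictly.

Our second result shows that this is also a computational boundary. Whenever
the deletion condition fails, deciding existence is NP-hard and coNP-hard
(Theorem~\ref{thm:hard}). This holds separately for each such model, in the
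ordinary design with category-specific coefficients. For a reference-ratio
model with link distribution $F$ and $m\ge3$ categories, the condition reads
\begin{equation}\label{eq:band}
0\le \E^{ct+\kappa}-\frac{F(t)}{1-F(t)}\le\frac1{m-2}
\quad\text{for all }t,\text{ for some }c>0\text{ and }\kappa\in\R .
\end{equation}
Some likelihoods on the tractable side are not log-concave.

Section~\ref{sec:framework} defines the models and the deletion condition.
Section~\ref{sec:existence} proves the existence results, with the standard
links classified in Table~\ref{tab:links}. Section~\ref{sec:complexity}
proves hardness, and Section~\ref{sec:unique} treats uniqueness. Each
statement is followed by its proof.

\section{Nonlinear Threshold Models and Separation}\label{sec:framework}

\subsection{Likelihood and Structure Vectors}

Write $[m]=\{1,\ldots,m\}$. The indicator vector of a set $A$ is $\one_A$, and
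$\one_k=\one_{\{k\}}$. A function is \emph{coercive} if its sublevel sets are
bounded. We study likelihoods
\[
L(\beta)=\prod_{i=1}^n g_i(o_i+Z_i'\beta),\qquad\beta\in\R^p,
\]
with factors $g_i:\R^{r_i}\to[0,1]$, known designs $Z_i$, and known offsets
$o_i$. Counts are represented by repeating a factor.

Each factor carries a cone $C_i=\{a:M_i'a\ge0\}$, where $M_i$ has rank $r_i$,
so that $C_i\cap(-C_i)=\{0\}$. The \emph{structure vectors} are the columns of
the matrices $Z_iM_i$. Their span $V$ is the sum of the column spaces of the
$Z_i$, and $L$ is constant along $V^\perp$. A \emph{separating direction} is a
nonzero $d\in V$ with $Z_i'd\in C_i$ for every $i$. The data have
\emph{overlap} if there is none, which one linear program determines
\citep[Section~4.1]{shr-a}.

We call the overlap criterion \emph{exact} for a collection of factors if, for
every likelihood $L\not\equiv0$ built from them, a finite MLE exists if and
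only if there is overlap. In the linear-threshold models of \citet{shr-a},
each factor is a multivariate CDF and $M_i$ is the identity.

\subsection{Transformed Choice Models}

Let $m\ge3$ and $r=m-1$. Fix a tree with vertex set $[m]$ and $r$ oriented
edges. Vertices that are not leaves are called \emph{inner}. A vector
$\theta\in\R^r$, indexed by the edges, determines utilities $\mu(\theta)$ up
to a common constant through
\[
\mu_k-\mu_j=\theta_e\quad\text{for }e=(j\to k).
\]
Let $\xi\in\R^m$ be an error vector whose differences $(\xi_j-\xi_m)_{j<m}$
have a positive density on $\R^r$. For $j\in J\subseteq[m]$, put
\[
\pi_j^J(\theta)=\P(\xi_k-\xi_j\le\mu_j-\mu_k\text{ for all }k\in J).
\]
We write $\pi_j$ when $J=[m]$ and $\pi_j^{-v}$ when $J=[m]\setminus\{v\}$.

\begin{definition}[Transformed choice model]
Attach an increasing homeomorphism $\psi_e:\R\to\R$ to each edge, and let
$\psi(\eta)=(\psi_e(\eta_e))_e$. An observation in category $j$ with linear
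predictor $\eta\in\R^r$ contributes the factor $h_j(\eta)=\pi_j(\psi(\eta))$.
\end{definition}

The latent events are still polyhedra, but their thresholds are nonlinear in
$\beta$. Linear $\psi_e$ give the choice-type models of \citet{shr-a}. Now
take independent standard Gumbel errors and $\psi_e=\log w$, where
$w=F/(1-F)$ for a continuous, strictly increasing CDF $F$ on $\R$. The star
with edges $(m\to j)$ gives the \emph{reference-ratio model}
$h_j/(h_j+h_m)=F(\eta_j)$. The path with edges $(j+1\to j)$ gives the
\emph{adjacent-ratio model} $h_j/(h_j+h_{j+1})=F(\eta_j)$ \citep{peyhardi}.
Related transformed utilities appear in \citet{brathwaite}.

Reversing an edge replaces $\eta_e$ by $-\eta_e$ and $\psi_e(t)$ by
$-\psi_e(-t)$. This is only a relabeling, so we choose orientations as
convenient. Part (c) of the next lemma is known \citep{hotz,norets}.

\begin{lemma}\label{lem:basic}
Let $j\in J\subseteq[m]$.
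\begin{enumerate}[(a)]
\item The function $\pi_j^J$ is positive, continuous, and nondecreasing in
each $\mu_j-\mu_k$. If $J\ne[m]$, then
$0<\pi_j^J-\pi_j\le\sum_{k\notin J}\pi_k$.
\item It is bounded away from zero on a set if and only if
$\max_{k\in J}\mu_k-\mu_j$ is bounded there.
\item The map from $(\mu_k)_{k\in J}$, modulo constants, to $\pi^J$ is a
homeomorphism onto the open probability simplex.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (a) and (b) follow from the definition and the positive density. For
(c), suppose that $\mu'-\mu$ is not constant on $J$. The categories at which
it is largest have strictly greater total probability under $\mu'$ than under
$\mu$. The map is therefore injective, and it is open by invariance of domain.
By (b) it is proper, so its image is also closed in the connected open simplex.
\end{proof}

Put $\phi_j=-\log h_j$, and $\Phi_y=\sum_jy_j\phi_j$ for $y\ge0$. If all $y_j$
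are positive, Lemma~\ref{lem:basic} and Gibbs' inequality show that $\Phi_y$
is coercive, with unique minimizer $h^{-1}(y/\sum_jy_j)$. The points $o$ with
rational $h(o)$ are dense.

\subsection{Tail Slopes and the Deletion Condition}

We say that $\psi_e$ has a \emph{regular tail} with \emph{slope}
$c_e\in[0,\infty]$ if
\[
\psi_e(t+u)-\psi_e(t)\longrightarrow c_eu\quad(t\to\infty)
\quad\text{for every }u>0,
\]
and, when $c_e<\infty$, the function $\psi_e(t)-c_et$ is monotone for large
$t$. It is enough that $\psi_e$ be eventually convex or eventually concave.
For finite $c_e$, monotonicity of $\psi_e$ makes the convergence locally
uniform in $u\in\R$ and gives $\psi_e(t)/t\to c_e$.

\emph{We assume throughout that every edge has a regular tail whenever it is
oriented away from an inner endpoint.}

Given an inner vertex $v$, orient all edges away from $v$ and let $I_v$ be the
set of edges at $v$. If their slopes are finite and $\kappa\in\R^{I_v}$, let
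$\psi^{v,\kappa}$ be $\psi$ with $\psi_e(t)$ replaced by $c_et+\kappa_e$ for
$e\in I_v$. Adding a common constant to the $\kappa_e$ does not change
$\pi^{-v}(\psi^{v,\kappa}(\eta))$.

\begin{definition}[Deletion condition]
The model satisfies the deletion condition if, at every inner vertex $v$, the
slopes are finite and there is a $\kappa\in\R^{I_v}$ such that
\begin{equation}\label{eq:deletion}
h_j(\eta)\le\pi_j^{-v}\bigl(\psi^{v,\kappa}(\eta)\bigr)
\qquad\text{for all }\eta\in\R^r\text{ and }j\ne v .
\end{equation}
It does so \emph{strictly} if all these inequalities are strict.
\end{definition}

The condition concerns the model and not the data. Affine $\psi_e$ satisfy it
strictly by Lemma~\ref{lem:basic}(a).

\section{Existence of Maximum Likelihood Estimates}\label{sec:existence}

\subsection{A Criterion for General Factors}

We first isolate what the compactness arguments of \citet{shr-a,shr-b} require
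of a factor $g$ with cone $C$.
\begin{itemize}
\item[(E)] If $t_n\to\infty$ and $\eta_n/t_n\to a\notin C$, then
$g(\eta_n)\to0$.
\item[(G)] If $g(\eta)>0$ and $a\in C\setminus\{0\}$, then
$\liminf_{t\to\infty}g(\eta+ta)>g(\eta)$.
\end{itemize}
Condition (G$_0$) is (G) with a weak final inequality. Neither version asks
for monotonicity along the ray.

\begin{theorem}\label{thm:general}
Let the factors be upper semicontinuous and satisfy (E), and let
$L\not\equiv0$.
\begin{enumerate}[(a)]
\item Under overlap, a finite MLE exists and all maximizing sequences in $V$
are bounded.
\item Without overlap, (G$_0$) implies that some maximizing sequence in $V$ is
unbounded, and (G) implies that no finite MLE exists.
\item If the factors have limits along the rays in (G), the overlap criterion
is exact if and only if every factor satisfies (G).
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), let $\beta_n\in V$ with $t_n=\|\beta_n\|\to\infty$. Along a
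subsequence, $\beta_n/t_n\to d\ne0$. Overlap gives an $i$ with
$Z_i'd\notin C_i$, so $L(\beta_n)\to0$ on this subsequence. Hence the sets
$\{\beta\in V:L(\beta)\ge\varepsilon\}$ are compact for $\varepsilon>0$, which
gives both claims.

For (b), let $d$ be separating and $L(\beta)>0$. Each $Z_i'd$ lies in $C_i$,
and at least one is nonzero. Thus $\liminf_tL(\beta+td)\ge L(\beta)$ under
(G$_0$), with strict inequality under (G). Both claims follow.

For (c), suppose that (G) fails at $(\eta,a)$. The one-observation likelihood
$t\mapsto g(\eta+ta)$ has a separating direction. It tends to zero at
$-\infty$, since $-a\notin C$, and its limit at $+\infty$ is at most its
positive value at zero. It therefore attains its supremum. The converse is (a)
and (b).
\end{proof}

\begin{corollary}\label{cor:linear}
For linear thresholds, overlap implies existence for arbitrary latent
distributions. The criterion is exact if and only if each factor $G$, viewed
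as the CDF of a vector $W$, satisfies
\begin{equation}\label{eq:unbounded}
\P(W_k>u_k,\ W_l\le u_l\text{ for all }l\ne k)>0
\quad\text{for every $k$ and every $u$ with }G(u)>0.
\end{equation}
\end{corollary}

\begin{proof}
A CDF is upper semicontinuous and satisfies (E) for the nonnegative orthant.
For $a\ge0$, the limit of $G(u+ta)$ is
$\P(W_l\le u_l\text{ whenever }a_l=0)$. Hence (G) holds if and only if it holds
in the coordinate directions, which is \eqref{eq:unbounded}. Existence is
trivial if $L\equiv0$.
\end{proof}

Strict threshold monotonicity implies \eqref{eq:unbounded}, so the corollary
contains Theorem~1 of \citet{shr-a}. It also allows atoms and gaps in the
support.

\subsection{Existence under the Deletion Condition}

\begin{lemma}\label{lem:rigid}
Suppose that \eqref{eq:deletion} holds at $v$, and put
$\rho_e(t)=\psi_e(t)-c_et-\kappa_e$. For $e,f\in I_v$:
\begin{enumerate}[(a)]
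\item $c_e>0$;
\item $\rho_e(s+t/c_e)-\rho_f(s'+t/c_f)\to0$ as $t\to\infty$, for all
$s,s'\in\R$;
\item if both endpoints of $e$ are inner, then $\rho_e$ is constant, and
$\rho_f(t)$ converges to this constant as $t\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
For distinct $j,l\ne v$, let $\Gamma$ be the continuous, strictly increasing
CDF of $\xi_l-\xi_j$. Let $\Delta$ and $\Delta'$ be the values of
$\mu_j-\mu_l$ at $\psi(\eta)$ and $\psi^{v,\kappa}(\eta)$. Removing competitors
cannot lower a choice probability, so \eqref{eq:deletion} gives
\begin{equation}\label{eq:pair}
h_j\le\min\{\Gamma(\Delta),\Gamma(\Delta')\},\qquad
h_l\le1-\max\{\Gamma(\Delta),\Gamma(\Delta')\}.
\end{equation}
In particular, if $h_j+h_l\to1$ while $\Delta'$ stays constant, then
$\Delta-\Delta'\to0$. In each limit below, the predictors not mentioned tend
to $-\infty$, so the categories at the heads of those edges have vanishing
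probability. We may take $f\ne e$.

For (a), write $e=(v\to j)$ and $f=(v\to l)$. Fix $\eta_f=0$ and let
$\eta_e\to\infty$. Then $h_j\to1$. If $c_e=0$, then $\Delta'$ is constant,
contradicting \eqref{eq:pair}.

For (b), take $\eta_e=s+t/c_e$ and $\eta_f=s'+t/c_f$. Then $\Delta'$ is
constant, $h_j+h_l\to1$, and $\Delta-\Delta'$ is the stated difference.

For (c), write $f=(v\to j)$ and $e=(v\to k)$, and choose an edge
$e'=(k\to l)$. Take $\eta_e=s$, $\eta_f=t$, and $\psi_{e'}(\eta_{e'})=c_ft$.
Again $\Delta'$ is constant and $h_j+h_l\to1$. Hence
$\rho_f(t)-\rho_e(s)\to0$ for every $s$.
\end{proof}

Under the deletion condition, edges between inner vertices are affine, so
every edge has a single slope $c_e\in(0,\infty)$. Define the linearized
utilities and their cones by
\begin{equation}\label{eq:cones}
\nu(a)=\mu\bigl((c_ea_e)_e\bigr),\qquad
C_j=\{a:\nu_j(a)\ge\nu_k(a)\text{ for all }k\}.
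\end{equation}
In a reference-ratio model with $\eta_{ij}=z_{ij}'\beta$ and $z_{im}=0$, the
resulting structure vectors are positive multiples of the usual differences
$z_{ij}-z_{ik}$.

\begin{theorem}\label{thm:positive}
Let a transformed choice model satisfy the deletion condition, and give $h_j$
the cone $C_j$ in \eqref{eq:cones}. Then overlap implies that a finite MLE
exists, and overlap is equivalent to boundedness of all maximizing sequences
in $V$. The overlap criterion is exact if and only if the deletion condition
holds strictly.
\end{theorem}

\begin{proof}
We verify the hypotheses of Theorem~\ref{thm:general}. Orient each edge at a
leaf toward that leaf.

\emph{Condition (E).} Let $t_n\to\infty$ and $\eta_n/t_n\to a$, with
$h_j(\eta_n)$ bounded away from zero. We must show that $a\in C_j$. Give one
inner vertex utility zero, and write $\mu=\mu(\psi(\eta_n))$. The inner
vertices form a subtree with affine edges, so $\mu_v/t_n\to\nu_v(a)$ for inner
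$v$. For an edge $e$ at a leaf, the positive parts satisfy
$\psi_e(\eta_{n,e})^+/t_n\to c_ea_e^+$. Therefore
\[
\max_k\mu_k/t_n\longrightarrow\max_k\nu_k(a).
\]
By Lemma~\ref{lem:basic}(b), $\mu_j=\max_k\mu_k+O(1)$. If $j$ is a leaf with
edge $e$, then $\psi_e(\eta_{n,e})$ is bounded below, so $a_e\ge0$. Thus
$\mu_j/t_n\to\nu_j(a)$ whether $j$ is a leaf or not, and $a\in C_j$.

\emph{Limits along $C_j$.} Define $a^k$ by $\nu(a^k)=-\one_k$ modulo
constants. The vectors $a^k$ with $k\ne j$ generate $C_j$. We claim that, for
$K\subseteq[m]\setminus\{j\}$, the joint limit
\[
h_j^K(\eta)=\lim_{\min_{k\in K}t_k\to\infty}
h_j\Bigl(\eta+\sum_{k\in K}t_ka^k\Bigr)
\]
exists. Up to a constant, $\mu_l-\mu_j$ differs from its linearized version
only by the term $\rho$ of the edge at $l$ minus that of the edge at $j$, each
present only if the vertex is a leaf. First hold $t_k=T$ for the leaves in $K$,
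and let the other $t_k$ diverge. Each predictor at a leaf is then constant or
tends to $+\infty$. If the tree is a star, Lemma~\ref{lem:rigid}(b) controls
the differences between leaves, and a center in $K$ falls infinitely far behind
them. Otherwise every inner vertex has an inner neighbor, and each $\rho$
converges at $+\infty$ by Lemma~\ref{lem:rigid}(c). In both cases
$\mu_l-\mu_j$ tends to
\begin{itemize}
\item a finite limit independent of $T$, if $l\notin K$;
\item $-\infty$, if $l\in K$ is inner;
\item a finite limit that tends to $-\infty$ as $T\to\infty$, if $l\in K$ is a
leaf.
\end{itemize}
Increasing $t_l$ for a leaf $l$ lowers $\mu_l-\mu_j$ and changes no other
difference $\mu_k-\mu_j$. In the joint limit, therefore, $\mu_l-\mu_j$ tends
to $-\infty$ for $l\in K$ and converges for $l\notin K$. The claim follows
from Lemma~\ref{lem:basic}.

\emph{Conditions (G$_0$) and (G).} For a leaf $k$, we have
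$h_j^{\{k\}}(\eta)=\pi_j^{-k}(\psi(\eta))>h_j(\eta)$. For an inner vertex $v$,
Lemma~\ref{lem:rigid}(b) identifies $h_j^{\{v\}}(\eta)$ with the right side of
\eqref{eq:deletion}. Thus $h_j\le h_j^{\{k\}}$ for all $k\ne j$. Apply this at
$\eta+s\sum_{l\in K}a^l$ with $k\notin K$, and let $s\to\infty$. Existence of
the joint limit gives $h_j^K\le h_j^{K\cup\{k\}}$.

Now write a nonzero $a\in C_j$ as a positive combination of the $a^k$ with
$k\in K$. For any $k\in K$,
\[
\lim_{t\to\infty}h_j(\eta+ta)=h_j^K(\eta)\ge h_j^{\{k\}}(\eta)\ge h_j(\eta).
\]
This is (G$_0$), and it is (G) when the deletion condition is strict. An
equality in \eqref{eq:deletion} violates (G) in the direction $a^v$.
\end{proof}

\subsection{Failure of the Criterion}

When the deletion condition fails, two covariate configurations suffice to
make existence depend on the value of a coefficient. We call this construction
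a \emph{switch}.

\begin{lemma}\label{lem:switch}
Suppose that the deletion condition fails. There are nonzero count vectors
$y,y'$ and nonempty open sets $\Ufin,U_\infty\subset\R^r$ such that
\[
\Lambda(b,u)=\Phi_y(b)+\Phi_{y'}(b+u)
\]
has the following properties.
\begin{enumerate}[(a)]
\item For some $b^*$, $\varepsilon>0$, and $R$, we have
$\Lambda(b,u)\ge\Lambda(b^*,u)+\varepsilon$ whenever $u\in\Ufin$ and
$\|b\|>R$.
\item For every $u\in U_\infty$, the function $\Lambda(\cdot,u)$ has no
minimizer.
\end{enumerate}
\end{lemma}

\begin{proof}
Let the condition fail at $v$. Orient the edges away from $v$ and write
$I=I_v$. For (a), it suffices by continuity to find $b^*$ and $u^*$ with
\begin{equation}\label{eq:gap}
\liminf_{\|b\|\to\infty,\ u\to u^*}\Lambda(b,u)>\Lambda(b^*,u^*).
\end{equation}

\smallskip
\noindent\textbf{Case 1: $c_e=\infty$ for some $e\in I$.}
Let $B$ be the branch reached through $e$, and let
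$A=[m]\setminus(B\cup\{v\})$. Take $y=\one_A$ and $y'=\one_B$. Below, $f$
ranges over $I\setminus\{e\}$.

Choose $u^*$ with $u_e^*<0<u_f^*$. Suppose that $\Lambda(b,u)$ is bounded
along a sequence with $u\to u^*$. An edge outside $I$ has both endpoints in
$A$ or both in $B$, so its coordinate of $b$ is bounded by
Lemma~\ref{lem:basic}(b). The same lemma bounds the coordinates in $I$ from
below and eventually gives
\[
\psi_e(b_e)\le\psi_f(b_f)+O(1)\le\psi_f(b_f+u_f)+O(1)
\le\psi_e(b_e+u_e)+O(1).
\]
Since $c_e=\infty$ and $u_e^*<0$, the coordinate $b_e$ is bounded above, and
then so is each $b_f$. The left side of \eqref{eq:gap} is therefore infinite.

Let $U_\infty=\{u:u_f<0<u_e\text{ for all }f\}$. The arithmetic-geometric
mean inequality gives
\[
\Lambda(b,u)>|A|\log|A|+|B|\log|B|.
\]
For $u\in U_\infty$ this bound is the infimum. To see this, use
Lemma~\ref{lem:basic}(c) to fix the coordinates of $b$ outside $I$, and
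constants $s_f$, so that $\pi^B(\psi(b+u))$ is uniform and $\pi^A(\psi(b))$ is
uniform whenever $\psi_f(b_f)=s_f+W$ for a common $W$. Take
$W=\{\psi_e(b_e)+\psi_e(b_e+u_e)\}/2$ and let $b_e\to\infty$. Since
$c_e=\infty$, the vector $h(b)$ concentrates on $A$ and $h(b+u)$ concentrates
on $B$. This proves (b).

\smallskip
\noindent\textbf{Case 2: all slopes at $v$ are finite.}
Take $y=N\one_{[m]\setminus\{v\}}$ and $y'=\one_j$, with an integer $N\ge1$
and $j\ne v$ to be chosen. The probabilities $\pi^{-v}(\theta)$ are invariant
under shifts along $\one_I$. By Lemma~\ref{lem:basic}(c), the function
$P(\theta)=-\sum_{k\ne v}\log\pi_k^{-v}(\theta)$ is coercive modulo these
shifts and takes its minimum $r\log r$ exactly on a line $\theta^0+\R\one_I$.
Define
\[
(T_u\theta)_e=
\begin{cases}
\theta_e+c_eu_e,&e\in I,\\
\psi_e\bigl(\psi_e^{-1}(\theta_e)+u_e\bigr),&e\notin I,
\end{cases}
\qquad
\Lambda_\infty(\theta,u)=NP(\theta)-\log\pi_j^{-v}(T_u\theta).
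\]
The function $\Lambda_\infty$ is continuous, shift invariant, and at least
$NP$. Hence $\Lambda_*(u)=\min_\theta\Lambda_\infty(\theta,u)$ exists and is
continuous.

Suppose that $\Phi_y(b)$ is bounded and $\|b\|\to\infty$. By
Lemma~\ref{lem:basic}(b), $\psi(b)=\theta+s\one_I$ with $\theta$ bounded and
$s$ bounded below, so $s\to+\infty$. If also $u'\to u$, then $h_v(b)$,
$h_v(b+u')$, and $\psi(b+u')-T_u\psi(b)$ all tend to zero. Consequently
$\Lambda(b,u')-\Lambda_\infty(\psi(b),u)\to0$. It follows that
\begin{equation}\label{eq:boundary}
\liminf_{\|b\|\to\infty,\ u'\to u}\Lambda(b,u')\ge\Lambda_*(u)
\ge\inf_b\Lambda(b,u),
\end{equation}
where the second inequality uses $b=\psi^{-1}(\theta+s\one_I)$ with a
minimizing $\theta$.

\emph{Construction of $\Ufin$.} Put $b^s=\psi^{-1}(\theta^0+s\one_I)$ and
$\kappa_e^s=\psi_e(b_e^s)-c_eb_e^s$ for $e\in I$. Along some sequence
$s\to\infty$,
\[
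\kappa^s_e-\max_{f\in I}\kappa_f^s\longrightarrow\kappa_e\in[-\infty,0],
\qquad e\in I.
\]
If $\kappa$ is finite, choose $j$ and $\eta$ that violate
\eqref{eq:deletion} for this $\kappa$. If some $\kappa_e=-\infty$, let $j$ be
the head of $e$ and let $\eta=0$. With $u^s=\eta-b^s$, substitution gives
\[
T_{u^s}\theta=\psi^{v,\kappa^s}(\eta)-s\one_I+D(\theta),
\]
where $D$ is continuous, does not depend on $s$, and vanishes at $\theta^0$.
In either case there are thus an $\varepsilon>0$ and an open neighborhood $O$
of $\theta^0$ such that, for all large $s$ in the sequence,
\[
-\log\pi_j^{-v}(T_{u^s}\theta)\ge\phi_j(\eta)+\varepsilon
\qquad\text{for }\theta\in O+\R\one_I.
\]
Choose $N$ so that $N(P-r\log r)\ge\phi_j(\eta)+\varepsilon$ outside
$O+\R\one_I$. Then
\[
\Lambda_*(u^s)\ge Nr\log r+\phi_j(\eta)+\varepsilon,
\qquad\text{while}\qquad
\Lambda(b^s,u^s)\longrightarrow Nr\log r+\phi_j(\eta).
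\]
By \eqref{eq:boundary}, a large $s$ gives \eqref{eq:gap} with
$(b^*,u^*)=(b^s,u^s)$.

\emph{Construction of $U_\infty$.} Keep this $j$ and $N$. Choose $t_0$ so that
$\psi_e(t)-c_et$ is monotone on $[t_0-1,\infty)$ for all $e\in I$. Restrict
each $u_e$, $e\in I$, to $(0,1)$ or to $(-1,0)$ in such a way that, for
$t\ge t_0$, the difference $\psi_e(t+u_e)-\psi_e(t)-c_eu_e$ is nonpositive on
the edge leading toward $j$ and nonnegative on the others. If
$\min_{e\in I}b_e\ge t_0$, Lemma~\ref{lem:basic}(a) gives
\[
h_j(b+u)<\pi_j^{-v}(\psi(b+u))\le\pi_j^{-v}(T_u\psi(b)),
\]
and hence $\Lambda(b,u)>\Lambda_\infty(\psi(b),u)\ge\Lambda_*(u)$.

The points with $\min_{e\in I}b_e\le t_0$ and $\Phi_y(b)\le\Lambda_*(0)+1$
form a compact set, by the argument before \eqref{eq:boundary}. On it,
$\Lambda(b,0)>\Lambda_\infty(\psi(b),0)\ge\Lambda_*(0)$, so
$\Lambda(b,u)>\Lambda_*(u)$ uniformly for small $u$. At all remaining points,
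$\Lambda(b,u)>\Lambda_*(0)+1>\Lambda_*(u)$ for small $u$. Thus
$\Lambda(\cdot,u)>\Lambda_*(u)$ everywhere, for an open set of small $u$ with
the chosen signs. By \eqref{eq:boundary}, the infimum is not attained.
\end{proof}

The rest of a data set can be used to operate the switch.

\begin{lemma}\label{lem:glue}
Let $H(z,u)$ be continuous and coercive, and consider $H(z,u)+\Lambda(b,u)$.
If all points with value within $1$ of the infimum have $u\in\Ufin$, the
infimum is attained. If they all have $u\in U_\infty$, it is not.
\end{lemma}

\begin{proof}
Since $\Lambda\ge0$, a minimizing sequence has bounded $(z,u)$. In the first
case it eventually has $\|b\|\le R$, as otherwise replacing $b$ by $b^*$ would
gain $\varepsilon$. It therefore has a convergent subsequence. In the second
case a change of $b$ improves any candidate minimizer.
\end{proof}

\begin{theorem}\label{thm:tables}
Suppose that the deletion condition fails. Consider the model with two binary
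covariates, and with an intercept and two main effects for each edge. There are
two $2\times2\times m$ tables with the same zero cells such that one has a
finite MLE and the other has none.
\end{theorem}

\begin{proof}
Parameterize the predictors in the first row by $(\gamma,\gamma+u)$ and those
in the second by $(b,b+u)$. Give the second row the counts $y,y'$ of
Lemma~\ref{lem:switch}. Let $U$ be $\Ufin$ or $U_\infty$. Choose $o,o'$ with
$h(o),h(o')$ rational and $o'-o\in U$, and give the first row the positive
integer counts $Mh(o)$ and $Mh(o')$. It contributes
\[
H(\gamma,u)=M\{\Phi_{h(o)}(\gamma)+\Phi_{h(o')}(\gamma+u)\},
\]
which is coercive with unique minimizer $(o,o'-o)$. Within $1$ of the infimum
of $H+\Lambda$, we have $H-\min H\le\Lambda(0,o'-o)+1$. For large $M$ this
forces $u\in U$, and Lemma~\ref{lem:glue} applies.
\end{proof}

The two tables have the same design and the same observed categories, so no
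choice of structure vectors distinguishes them. Together with
Theorem~\ref{thm:positive}, this shows that strict deletion is necessary and
sufficient for exactness of the overlap criterion.

\subsection{Model Consequences}

For a link with odds $w$, at most one pair $c>0$, $\kappa\in\R$ makes
\[
\delta(t)=\E^{ct+\kappa}-w(t)
\]
bounded. When there is such a pair, we call $\delta$ the \emph{defect} of $F$.

\begin{corollary}\label{cor:band}
\begin{enumerate}[(a)]
\item A reference-ratio model satisfies the deletion condition if and only if
\eqref{eq:band} holds. It does so strictly unless $\delta$ attains both $0$
and $1/(m-2)$.
\item An adjacent-ratio model with $m=3$ satisfies it if and only if $F(t)$
and $1-F(-t)$ both have defects with values in $[0,1]$. It does so strictly
unless one defect attains $0$ and the other attains $1$.
\item An adjacent-ratio model with $m\ge4$ satisfies it if and only if $F$ is
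logistic up to location and scale. It then does so strictly.
\end{enumerate}
\end{corollary}

\begin{proof}
Consider a star with Gumbel errors. Put $w_e=\exp\psi_e(\eta_e)$ and
$E_e=\exp(c_e\eta_e+\kappa_e)$. Then \eqref{eq:deletion} is equivalent to
\begin{equation}\label{eq:star}
\frac{w_e}{E_e}\le\frac{1+\sum_{f\ne e}w_f}{\sum_{f\ne e}E_f}
\qquad\text{for all }e\text{ and }\eta .
\end{equation}
If this holds, each $A_e=\sup w_e/E_e$ is finite, and the slopes are positive
by Lemma~\ref{lem:rigid}. Letting one $\eta_f$ tend to infinity gives
$A_e\le A_f$. All $A_e$ are therefore equal, and a common shift of $\kappa$
makes them $1$. Taking the supremum over $\eta_e$ in \eqref{eq:star} shows that
the functions $\delta_e=E_e-w_e$ satisfy
\[
\delta_e\ge0,\qquad\sum_{f\ne e}\delta_f(\eta_f)\le1 .
\]
Conversely, these bounds place $1$ between the two sides of \eqref{eq:star}.
Equality holds exactly when $\delta_e(\eta_e)=0$ and the sum equals $1$.

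A common link has a common defect, which gives (a). A path on three vertices
is a star with outward odds $w(t)$ and $1/w(-t)$, which gives (b). A longer
path has an edge between inner vertices, so Lemma~\ref{lem:rigid}(c) forces
$\log w$ to be affine. Affine transformations satisfy the condition strictly.
\end{proof}

\noindent\textbf{Log-log link.}
Let $F(t)=\exp(-x)$ with $x=\E^{-t}$. The ratio $w/\E^t=x/(\E^x-1)$ increases
to $1$ in $t$, so the tail is regular with slope $1$. The defect is
\[
\delta=\frac1x-\frac1{\E^x-1}=\frac12+\frac1x-\frac12\coth\frac x2 .
\]
It lies in $(0,1/2)$ and has supremum $1/2$. In the reference-ratio model the
criterion is exact precisely for $m\le4$.

\smallskip
\noindent\textbf{Laplace link.}
Here $w(t)=2\E^t-1$ for $t\ge0$, so the tail is regular and $\delta=1$ there.
For $x=\E^t<1$,
\[
\delta=\frac{x(3-2x)}{2-x}=1-\frac{2(1-x)^2}{2-x}\in(0,1).
\]
The link is symmetric. In both ratio models the criterion is exact precisely
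for $m=3$.

\smallskip
\noindent\textbf{Power-logistic links.}
Let $F(t)=(1+\E^{-t})^{-\alpha}$ with $\alpha>0$, and put $x=\E^{-t}$ and
$s=\log(1+x)$. The ratio $w/\E^t=x/\{(1+x)^\alpha-1\}$ is monotone with limit
$1/\alpha$, so the tail is regular. The defect is
\[
\delta=\frac1{\alpha x}-\frac1{(1+x)^\alpha-1}
=\frac{\alpha-1}{2\alpha}-\frac{\alpha\coth(\alpha s/2)-\coth(s/2)}{2\alpha}.
\]
It tends to $(\alpha-1)/(2\alpha)$ as $t\to\infty$. For $\alpha>1$ it is
positive by Bernoulli's inequality, and it is below its limit because
$s\coth s$ is increasing. In the reference-ratio model the criterion is
therefore exact precisely when $\alpha\ge1$ and $(m-4)\alpha\le m-2$.

\smallskip
\noindent\textbf{Light and heavy tails.}
Since $\log w=-\log(1-F)+o(1)$ at $+\infty$, the probit and complementary
log-log links have infinite slope, and the Student links have slope zero. All
have regular tails and violate the deletion condition. The log-log and
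complementary log-log links are reflections of each other, so both violate it
in the adjacent-ratio model.

\begin{table}[tb]
\centering
\begin{tabular}{lcccc}
\toprule
Link & Slope & Range of defect & Reference ratio & Adjacent ratio\\
\midrule
Logit & $1$ & $\{0\}$ & all $m$ & all $m$\\
Log-log & $1$ & $(0,1/2)$ & $m=3,4$ & none\\
Laplace & $1$ & $(0,1]$ & $m=3$ & $m=3$\\
Probit, complementary log-log & $\infty$ & undefined & none & none\\
Student, cauchit & $0$ & undefined & none & none\\
\bottomrule
\end{tabular}
\caption{Numbers of categories $m\ge3$ for which the overlap criterion is
exact. For all other $m\ge3$, deciding existence is NP-hard and coNP-hard by
Theorem~\ref{thm:hard}.}
\label{tab:links}
\end{table}

\section{Detection and Complexity of Nonexistence}\label{sec:complexity}

Theorem~\ref{thm:tables} leaves room for an efficient test that also reads the
counts. We now exclude such a test unless $\mathrm{P}=\mathrm{NP}$. We use only
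the \emph{complete design} without offsets. An observation with rational
covariates $\lambda_1,\ldots,\lambda_q$ has predictor $\sum_l\lambda_lx^l$,
where the coefficient blocks $x^1,\ldots,x^q\in\R^r$ are unrestricted.

The method is adapted from constraint satisfaction. \citet{bodirsky} and
\citet{jonsson} derive hardness from linear equations together with a
nonconvex relation, and the use of sets of minimizers as constraints is
standard for valued constraints \citep{cohen}. Here the constraints must be
built from observations, and the answer must be carried by attainment of the
supremum.

\subsection{Sets Expressed by the Likelihood}

Let $\mathcal E$ be the closure, under locally uniform convergence, of the
nonnegative combinations of functions $\phi_j(o+\sum_l\lambda_lx^l)$ with real
$o$ and $\lambda$. A \emph{selected set} is a nonempty set $Y_k$ obtained from
the whole space $Y_0$ by finitely many steps
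\[
Y_i=\operatorname*{arg\,min}_{Y_{i-1}}g_i,\qquad g_i\in\mathcal E.
\]
A set is \emph{expressible} if it is the projection of a selected set onto
some of its blocks.

Suppose that finitely many expressible conditions are imposed on combinations
$o+\sum_l\lambda_lx^l$ and have a common solution. Then their solution set is
expressible. Indeed, give each condition its own auxiliary blocks and
concatenate the lists of functions. The common solution ensures that every
successive minimum keeps its original value. Since $\{o\}$ is the set of
minimizers of $\Phi_{h(o)}$, the conditions may include equations
$\sum_l\lambda_lx^l=o$.

\begin{lemma}\label{lem:two}
If the deletion condition fails, every two-point subset of $\R^r$ is
expressible.
\end{lemma}

\begin{proof}
\emph{Step 1: some $\phi_j$ is not convex.} Otherwise $\Lambda$ is finite and
convex. For $u\in U_\infty$, the nonempty sublevel sets of $\Lambda(\cdot,u)$
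are unbounded, so $\Lambda$ is bounded above on a half-line with some direction
$(d,0)$. A finite convex function that is bounded above on one half-line is
nonincreasing in that direction from every point
\citep[Theorem~8.6]{rockafellar}. This contradicts Lemma~\ref{lem:switch}(a).

\emph{Step 2: coordinate hyperplanes.} For $e=(j\to k)$, let
$F_e(t)=\P(\xi_j-\xi_k\le\psi_e(t))$. Orient the other edges away from $e$ and
send their offsets to $-\infty$. The locally uniform limits of $\phi_k(o+x)$
and $\phi_j(o+x)$ are $-\log F_e(o_e+x_e)$ and $-\log\{1-F_e(o_e+x_e)\}$, so
both belong to $\mathcal E$. When $F_e(o_e)=1/2$, their sum is minimal exactly
on $\{x:x_e=0\}$.

\emph{Step 3: two points on one axis.} By Step~1 and continuity, there are $j$,
$o$, and $a$ with $\phi_j(o+a)+\phi_j(o-a)<2\phi_j(o)$. For small
$\varepsilon>0$, the even coercive function
\[
\phi_j(o+x)+\phi_j(o-x)+\varepsilon\sum_k\{\phi_k(x)+\phi_k(-x)\}
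\]
has a compact symmetric set of minimizers that omits $0$. Intersect this set
with the coordinate hyperplanes in turn, stopping before the first hyperplane
$\{x_e=0\}$ that would make it empty. The $e$th coordinates of the remaining
points form a compact symmetric set $T$ with $0\notin T$. By Step~2,
$T\one_e$ is expressible. Let $\tau$ and $\tau'$ be the smallest and largest
absolute values in $T$. The conditions $t\in T$ and $(\tau'/\tau)t\in T$ hold
exactly for $t=\pm\tau$. An affine substitution now expresses $\{0,s\one_e\}$
for every $s\ne0$.

\emph{Step 4: transfer to a neighboring edge.} We need the following
observation. Suppose that one block $x$ takes exactly two values on an
expressible set, and that $g\in\mathcal E$ attains its minimum on each of the
two fibers. Let $o$ be a value of $x$ with the larger minimum. Adding a
suitable nonnegative multiple of $\Phi_{h(o)}(x)$ equalizes the two minima.
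Hence the union of the fiberwise sets of minimizers is expressible.

Let $f$ share a vertex $v$ with $e$, and orient the edges so that
$e=(v\to j)$ and $f=(v\to k)$. For $s>0$, consider the expressible set of
pairs with $x\in\{0,s\one_e\}$ and $x'=t\one_f$, $t\in\R$. Apply the
observation to $g=(\phi_j+\phi_k)(x+x')$. By Lemma~\ref{lem:basic}(b), $g$ is
coercive in $t$ on each fiber. On the fiber $x=s\one_e$, its value at
$\psi_f(t)=\psi_e(s)$ is bounded uniformly in $s$. All minimizers on that
fiber therefore satisfy $\psi_f(t)\ge\psi_e(s)-O(1)$. For large $s$, the two
compact sets of minimizing $t$ are disjoint.

Apply the observation again, with the strictly decreasing function
$-\log F_f(t)$. This leaves one value of $t$ on each fiber, and the two values
differ. After affine substitutions, the relation $\{(0,0),(\one_e,\one_f)\}$
is expressible.

\emph{Step 5: arbitrary points.} The tree is connected. Repeating Step~4
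expresses the set of tuples $(x^e)_e$ in which either all $x^e=0$ or all
$x^e=\one_e$. The equation $x=u^0+\sum_e(u_e^1-u_e^0)x^e$ then expresses
$\{u^0,u^1\}$.
\end{proof}

\subsection{Realization by Data}

Functions in $\mathcal E$ involve offsets, real weights, and limits. We replace
these by observations. A \emph{stratum} has its own intercept block $\gamma$, a
cell with predictor $\gamma$ and positive integer counts $y$, and one further
observation in a category $j$ with rational covariates $\lambda$. Its
\emph{profile} is the continuous nonnegative function
\[
x\longmapsto\min_\gamma\Bigl\{\Phi_y(\gamma)-\min\Phi_y
+\phi_j\Bigl(\gamma+\sum_l\lambda_lx^l\Bigr)\Bigr\}.
\]
Let $\mathcal R$ consist of the nonnegative rational combinations of profiles,
and let $\overline{\mathcal R}$ be its locally uniform closure.

\begin{lemma}\label{lem:realize}
\begin{enumerate}[(a)]
\item We have $\mathcal E\subseteq\overline{\mathcal R}$, and $\mathcal R$
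contains a coercive function $Q$.
\item Let $Y$ be a selected set, $K_0\subseteq Y$ finite, $K_1$ compact and
disjoint from $Y$, and $M\ge1$. There are $G\in\overline{\mathcal R}$ and
$\sigma\in\R$ such that $G\ge\sigma$ everywhere, $G\le\sigma+1/M$ on $K_0$,
and $G\ge\sigma+M$ on $K_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), take $h(o)$ rational and $y=Nh(o)$. For $x$ in a compact set,
comparison with $\gamma=o$ shows that the minimizing $\gamma$ tend to $o$
uniformly as $N\to\infty$. The profiles thus converge locally uniformly to
$\phi_j(o+\sum_l\lambda_lx^l)$. Such $o$ and rational $\lambda$ are dense,
which gives the inclusion.

Let $Q$ be the sum, over all $l$ and $j$, of the profiles with $y=\one_{[m]}$
and last term $\phi_j(\gamma+x^l)$. On a sublevel set of $Q$, all minimizing
$\gamma$ are bounded. For an edge $e=(j\to k)$, the term for $j$ then bounds
$x_e^l$ above and the term for $k$ bounds it below. Hence $Q$ is coercive.

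For (b), use induction on the number $k$ of steps. For $k=0$, take $G=0$ and
$\sigma=0$. Otherwise put $g=g_k$ and $g^*=\min_{Y_{k-1}}g$. Choose $\tau>0$
with $g>g^*+\tau$ on the compact set $K_1\cap Y_{k-1}$. Put
$\varepsilon=\tau/(3M^2)$, and scale $Q$ so that $Q\le\varepsilon$ on $K_0$.
The set
\[
K'=\bigl(K_1\cap\{g\le g^*+\tau\}\bigr)\cup\{g+Q\le g^*-\varepsilon\}
\]
is compact and disjoint from $Y_{k-1}$. The induction hypothesis gives
$G'\ge\sigma'$ with $G'\le\sigma'+\varepsilon$ on $K_0$ and
$G'\ge\sigma'+g^*+\tau$ on $K'$. The function
$G'+g+Q-(\sigma'+g^*-\varepsilon)$ is then nonnegative, at most $3\varepsilon$
on $K_0$, and at least $\tau$ on $K_1$. Multiply by $M/\tau$.
\end{proof}

\subsection{Hardness of Deciding Existence}

Each constraint will be realized only approximately. The accumulated error is
absorbed by the following result of \citet[Theorem~6.5]{hastad}. For every
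$\varepsilon>0$, it is NP-hard to distinguish satisfiable formulas in
conjunctive normal form with exactly three literals per clause from those in
which no assignment satisfies more than a fraction $7/8+\varepsilon$ of the
clauses. We use the fraction $9/10$.

\begin{theorem}\label{thm:hard}
Fix a transformed choice model that violates the deletion condition. Given
responses and rational covariates in the complete design, it is NP-hard and
coNP-hard to decide whether a finite MLE exists. This remains true when
observations are listed individually and all covariate values come from a
fixed finite set.
\end{theorem}

\begin{proof}
Let $(U^0,U^1)$ be $(\Ufin,U_\infty)$ in either order. These sets are disjoint
by Lemma~\ref{lem:switch}. Choose $u^0\in U^0$ and $u^1\in U^1$, and read
points of $U^0$ as false and points of $U^1$ as true. Let $S$ be the positive
multiple of $\Phi_{h(u^0)}$ with $S(u^1)-S(u^0)=2$. Then $S\ge S(u^0)$
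everywhere. Shrink $U^1$ around $u^1$ so that $S\ge S(u^0)+3/2$ on it.

\emph{One clause.} Consider the tuples
$(x^0,x^1,x^2,x^3)\in\{u^0,u^1\}^4$ in which $x^0$ is true or a given clause
in $x^1,x^2,x^3$ is satisfied. This set is expressible by
Lemma~\ref{lem:two}. For a clause without negations, use three auxiliary
blocks in $\{u^0,u^1\}$ and the equation
\[
x^0+x^1+x^2+x^3+z^1+z^2+z^3=3u^0+4u^1.
\]
For a negated variable, substitute $u^0+u^1-x^l$ for $x^l$.

Let $Y$ be a selected set projecting onto these tuples, and let $K_0\subseteq Y$
contain one point above each. Let $O\supseteq Y$ be the open set on which
$x^0,\ldots,x^3$ lie in $U^0\cup U^1$ and have the truth values of one of the
tuples. Scale $Q$ by a positive rational so that $Q\le1/10$ on $K_0$. Apply
Lemma~\ref{lem:realize}(b) with $K_1=\{Q\le50\}\setminus O$ and $M=50$, and put
$\sigma_0=\sigma+S(u^0)$. Choose $\widetilde G\in\mathcal R$ within $1/10$ of
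$G+S(x^0)$ on the compact set $\{Q\le|\sigma_0|+50\}$. Define
\[
\Psi=\widetilde G+Q-\sigma_0+1/10 .
\]
Outside that compact set, $\Psi\ge50$. Inside it,
$\Psi\ge(G-\sigma)+\{S(x^0)-S(u^0)\}+Q$. Therefore
\begin{equation}\label{eq:lower}
\Psi\ge0\text{ everywhere},\qquad
\Psi\ge3/2\text{ if }x^0\notin U^0,\qquad
\Psi\ge50\text{ outside }O.
\end{equation}
On $K_0$ we have
\begin{equation}\label{eq:upper}
\Psi\le1/2\text{ if }x^0=u^0,\qquad\Psi\le5/2\text{ if }x^0=u^1.
\end{equation}
Only finitely many functions $\Psi$ are needed, one for each sign pattern, and
they do not depend on the formula.

\emph{A formula.} Take a formula with $n$ clauses. Introduce one block for each
variable that occurs, one block $x^0$ shared by all clauses, and separate
auxiliary blocks for each clause. Let $\Sigma$ be the sum of the $n$ clause
functions.

If the formula is satisfiable, \eqref{eq:upper} gives a point with $x^0=u^0$
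and $\Sigma\le n/2$. By \eqref{eq:lower}, every point with $x^0\notin U^0$ has
$\Sigma\ge3n/2$.

Suppose instead that every assignment violates at least $n/10$ clauses. There
is a point with $x^0=u^1$ and $\Sigma\le5n/2$. Given any point with
$x^0\notin U^1$, read off an assignment, with arbitrary values for blocks
outside $U^0\cup U^1$. Each violated clause lies outside its set $O$. Hence
$\Sigma\ge5n$.

\emph{The data.} Fix an integer $N_0>1+\max_{i=0,1}\Lambda(0,u^i)$ that clears
the denominators of the weights in all the functions $\widetilde G+Q$. Then
$N_0\Sigma$ is, up to a constant, a sum of $O(n)$ profiles. Let $H$ be the
negative log-likelihood of the corresponding strata. Minimizing $H$ over the
stratum intercepts gives $N_0\Sigma$ up to a constant. The function $H$ is
coercive, since the cells with positive counts bound the intercepts and the
functions $Q$ bound the other blocks.

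Add the two cells of the switch, with a new intercept $b$ and predictors $b$
and $b+x^0$. The negative log-likelihood is now $H+\Lambda(b,x^0)$. By the
gaps above and the choice of $N_0$, all points within $1$ of its infimum have
$x^0\in U^0$ in the satisfiable case and $x^0\in U^1$ in the other case.

If $U^0=\Ufin$, Lemma~\ref{lem:glue} shows that an MLE exists exactly in the
satisfiable case. With the opposite order, it exists exactly in the other
case. The data set has $O(n)$ observations and is assembled from copies of
finitely many fixed pieces, so both reductions take polynomial time.
\end{proof}

The reduction never evaluates the link or the error distribution, so it needs
no computability assumption on either. Unless $\mathrm{NP}=\mathrm{coNP}$,
neither existence nor nonexistence admits certificates that can always be
checked in polynomial time. For Student links this applies to the plateau
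regime of \citet{shr-b}, since their results settle the other regimes.

\section{Strict Log-Concavity and Uniqueness}\label{sec:unique}

\citet{shr-b} show that only the logit link gives a globally concave
log-likelihood when the predictor of the reference category is also free. With
a fixed reference, the class is larger and depends on $m$.

\begin{theorem}\label{thm:unique}
For a reference-ratio model with $m\ge3$, the following are equivalent.
\begin{enumerate}[(a)]
\item For all designs and offsets, overlap of the vectors $z_{ij}-z_{ik}$
implies that there is exactly one MLE in $V$.
\item Every $h_j$ is strictly log-concave.
\item The function $\log w$ is concave and $\log\{w+1/(m-1)\}$ is strictly
convex.
\end{enumerate}
These conditions imply that $F$ has a defect with values in $[0,1/(m-1)]$.
\end{theorem}

\begin{proof}
If (b) fails, continuity gives $j$, $o$, and $a\ne0$ with
$\phi_j(o+a)+\phi_j(o-a)\le2\phi_j(o)$. Two observations in category $j$ with
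predictors $o\pm\beta a$, $\beta\in\R$, have overlap. Their likelihood is even
and satisfies $L(1)\ge L(0)$, so it has no unique maximizer. Thus (a) implies
(b).

Assume (b). Then $\phi_m(t,\ldots,t)=\log\{1+rw(t)\}$ is strictly convex.
Also, $-\log w(t)$ is the limit as $s\to\infty$ of the convex functions
$\phi_1(t,s,\ldots,s)-\log\{(r-1)w(s)\}$. This gives (c).

Assume (c). We have
\[
\phi_m(\eta)=\log\sum_{k<m}\{w(\eta_k)+1/r\},\qquad
\phi_j(\eta)=\phi_m(\eta)-\log w(\eta_j)\quad(j<m).
\]
The log-sum-exp function is convex and strictly increasing in each argument,
so $\phi_m$ and all $\phi_j$ are strictly convex. There is thus at most one
MLE in $V$. The concave function $\log w$ has a finite limiting slope $c$. The
convex function $\log(w+1/r)$ has the same limiting slope, since the difference
of the two tends to zero. After subtracting $ct$, the first is nondecreasing
and the second is nonincreasing, with a common finite limit $\kappa$. Hence
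$w\le\E^{ct+\kappa}\le w+1/r$, and $c>0$ because $w$ is unbounded.
Corollary~\ref{cor:band} and Theorem~\ref{thm:positive} give existence under
overlap, and (a) follows.
\end{proof}

For the log-log link, with $x=\E^{-t}$, the derivatives of $\log w$ and
$\log(w+1/2)$ in $t$ are $x/(1-\E^{-x})$ and $x/\sinh x$. The first decreases
in $t$ and the second strictly increases. This link therefore displays three
regimes. With three categories, overlap is equivalent to existence, and the
MLE is unique on $V$. With four, the equivalence persists, but uniqueness can
fail because $\sup\delta=1/2>1/3$. With five or more, deciding existence is
NP-hard.

\section{Conclusion}

Linearity of the thresholds is not necessary for the overlap criterion. Among
transformed choice models with regular tails, the criterion is exact precisely
under strict deletion. When the deletion condition fails, the zero cells no
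longer determine existence, and deciding it is NP-hard and coNP-hard. Software
for reference-ratio models can check \eqref{eq:band} once for each link and
number of categories to learn whether its separation diagnostic applies.

Three cases remain open. First, when the deletion condition holds with equality
somewhere, overlap characterizes boundedness of maximizing sequences, but we do
not determine the complexity of deciding attainment. Second, the
classification needs some tail regularity. The reference-ratio model with
$\log w(t)=t+\frac12\sin t$ violates \eqref{eq:band}, yet the criterion is
exact for it. Its probabilities are within constant factors of the logit ones,
which gives (E). Along a separating ray one can choose $t_n\to\infty$ so that
all predictor increments tend to zero modulo $2\pi$, and the likelihood then
tends to a strictly larger value. Third, stereotype models with estimated
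scores have bilinear thresholds and are not covered by the classification.

\begin{thebibliography}{99}

\bibitem[Albert and Anderson(1984)]{albert}
Albert, A. and Anderson, J.~A. (1984). On the existence of maximum likelihood
estimates in logistic regression models. \emph{Biometrika} 71, 1--10.

\bibitem[Bodirsky et~al.(2012)]{bodirsky}
Bodirsky, M., Jonsson, P., and von Oertzen, T. (2012). Essential convexity and
complexity of semi-algebraic constraints. \emph{Logical Methods in Computer
Science} 8(4).

\bibitem[Brathwaite and Walker(2018)]{brathwaite}
Brathwaite, T. and Walker, J.~L. (2018). Asymmetric, closed-form,
finite-parameter models of multinomial choice. \emph{Journal of Choice
Modelling} 29, 78--112.

\bibitem[Cohen et~al.(2006)]{cohen}
Cohen, D.~A., Cooper, M.~C., Jeavons, P.~G., and Krokhin, A.~A. (2006). The
complexity of soft constraint satisfaction. \emph{Artificial Intelligence}
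170, 983--1016.

\bibitem[H{\aa}stad(2001)]{hastad}
H{\aa}stad, J. (2001). Some optimal inapproximability results. \emph{Journal
of the ACM} 48, 798--859.

\bibitem[Hotz and Miller(1993)]{hotz}
Hotz, V.~J. and Miller, R.~A. (1993). Conditional choice probabilities and the
estimation of dynamic models. \emph{Review of Economic Studies} 60, 497--529.

\bibitem[Jonsson and Thapper(2016)]{jonsson}
Jonsson, P. and Thapper, J. (2016). Constraint satisfaction and semilinear
expansions of addition over the rationals and the reals. \emph{Journal of
Computer and System Sciences} 82, 912--928.

\bibitem[Kosmidis(2026)]{kosmidis}
Kosmidis, I. (2026). Classifying maximum likelihood estimates of linear
combinations in binomial and Poisson regression. arXiv:2612.17104.

\bibitem[Le\'on et~al.(2025)]{leon}
Le\'on, L., Peyhardi, J., and Trottier, C. (2025). GLMcat: An R package for
generalized linear models for categorical responses. \emph{Journal of
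Statistical Software} 114(9).

\bibitem[Norets and Takahashi(2013)]{norets}
Norets, A. and Takahashi, S. (2013). On the surjectivity of the mapping
between utilities and choice probabilities. \emph{Quantitative Economics} 4,
149--155.

\bibitem[Peyhardi et~al.(2015)]{peyhardi}
Peyhardi, J., Trottier, C., and Gu\'edon, Y. (2015). A new specification of
generalized linear models for categorical responses. \emph{Biometrika} 102,
889--906.

\bibitem[Rockafellar(1970)]{rockafellar}
Rockafellar, R.~T. (1970). \emph{Convex Analysis}. Princeton University Press.

\bibitem[Sablica et~al.(2026a)]{shr-a}
Sablica, L., Hornik, K., and Rusch, T. (2026a). The geometry of existence and
uniqueness of maximum likelihood estimation in categorical response models.
arXiv:2610.08100.

\bibitem[Sablica et~al.(2026b)]{shr-b}
Sablica, L., Hornik, K., and Rusch, T. (2026b). Tail variation and separation
in reference-ratio categorical regression. arXiv:2611.37425.

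\bibitem[Silvapulle(1981)]{silvapulle}
Silvapulle, M.~J. (1981). On the existence of maximum likelihood estimators
for the binomial response models. \emph{Journal of the Royal Statistical
Society, Series B} 43, 310--313.

\end{thebibliography}

\end{document}
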